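# A Square-Root Law for Flattening Butterfly and Sparse Matrices into a Fixed Mask plus Low Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Pixelated Butterfly replaces a product of sparse factors by one matrix with a fixed sparsity mask, plus a low-rank term. We determine, up to a factor $n^{\delta}$ for arbitrarily small $\delta$, the rank needed to make such a replacement exact with a polynomially sparse mask.

For every $\delta>0$ there are $\varepsilon>0$ and a fixed mask with $O(n^{2-\varepsilon})$ entries such that every $n\times n$ butterfly matrix equals a matrix on that mask plus a matrix of rank $O(n^{1/2+\delta})$. The exponent $1/2$ is optimal: at rank $\sqrt n/6$, almost every real butterfly needs $n^2/4$ mask entries, even if the mask is chosen for it. The corresponding thresholds are $\sqrt{nb}$ for block butterflies with block size $b\le n^{1-\Omega(1)}$, and $\sqrt K$ for the class of all matrices with $K\ge n^{\Omega(1)}$ nonzeros.

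We also study larger ranks. A mask with $n^{1+\varepsilon}$ entries suffices for all butterflies at rank $n^{1-\Omega_\varepsilon(1)}$, so no family of butterflies is rigid in Valiant's sense. Conversely, for $\sqrt n\le r\le cn$, a fixed mask needs $\Omega(n^3/r^2)$ entries to capture, with rank $r$, even a constant fraction of the squared norm of a random permutation matrix.

## 1 Introduction

Sparse layers are easiest to accelerate when their pattern is fixed before training and aligned with hardware blocks. Butterfly matrices have a fixed pattern, and their products can express any sparse matrix [9, 10], but their $\log n$ factors must be applied in sequence. Dao et al. [8] therefore proposed Pixelated Butterfly (Pixelfly). It keeps the first-order terms of the product, which form a single sparse matrix, and compensates with a low-rank term.

Their analysis justifies this step when the factors are close to the identity, and they ask for approximations that preserve more expressiveness. We study the underlying question: *how much rank must be added to a fixed sparse mask to recover every butterfly, or every sparse matrix, exactly?*

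There are three difficulties. First, the targets can be orthogonal, so a low-rank term alone approximates them poorly. Second, the known sparse + low-rank decompositions of fast transforms use tensor or group structure [1, 2, 12, 15], which a butterfly with $\Theta(n\log n)$ unrelated weights lacks. Third, one mask must serve all targets. Even for permutation matrices, the best bound we know of for a mask of vanishing density has rank $O(n\log\log n/\log n)$ [18].

We show that the answer is essentially the square root of the number of parameters in the target.

- **A square-root law.** Polynomially sparse, block-aligned masks recover every block butterfly with block size $b\le n^{1-\Omega(1)}$ at rank $O(\sqrt{nb}\,n^{\delta})$. Similar masks recover every matrix with $K\ge n^{\Omega(1)}$ nonzeros at rank $O(K^{1/2+\delta})$ (Theorem 4.1). A constant factor below the square root, the mask must have constant density (Theorem 4.2).
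- **Lower bounds above the threshold.** For $\sqrt{nb}\le r\le n/4$, almost every block butterfly needs $\Omega(bn^3/r^2)$ mask entries. For fixed masks we prove the analogous bound for approximating random permutations, with no restriction on the size of the weights (Theorem 4.3).
- **Higher-order Pixelfly is exact.** The first-order pattern needs rank about $n/2$ to contain all butterflies. With mask blocks of size $n^\beta$, for fixed $0<\beta<1$, the pattern of order $d$ needs rank $n\exp(-\Theta(d^2/\log n))$ when $C\sqrt{\log n}\le d\le c\log n$. The same construction shows that bounded products of butterflies are not rigid (Corollary 4.5).

These are asymptotic results about representation. In the square-root law the sparsity exponent $\varepsilon$ is exponentially small in $1/\delta$, and we make no claim about training speed.

## 2 Problem Setting

**Problem Formulation:** Matrices are real. Let $n=2^m$ and $b=2^\ell<n$. A *mask* is a set $G\subseteq[n]^2$. It is *$b$-aligned* if it is a union of blocks of the standard $b\times b$ grid. We study the class
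$$\mathcal P(G,r)=\{S+L:\ \operatorname{supp}S\subseteq G,\ \operatorname{rank}L\le r\},$$
which has $|G|+2nr$ parameters.

**Butterfly Matrices:** Index coordinates by $\{0,1\}^m$. The first $\ell$ bits give the position inside a block, and the other $t=m-\ell$ bits give the block. A matrix *changes only* a set of bits if its $(y,x)$ entry vanishes whenever $y$ and $x$ differ outside that set.

A *block butterfly* with block size $b$ is a product $B=F_t\cdots F_1$, where $F_i$ is any matrix that changes only bits $1,\dots,\ell$ and bit $\ell+i$. This is the definition in [8], and $b=1$ gives ordinary butterflies. Each factor has $2nb$ parameters. "Almost every" refers to Lebesgue measure on the parameters.

## 3 Merging Masks and Higher-Order Flat Butterfly

We use two kinds of masks. The first makes the rank small, and the second makes the mask small.

### 3.1 Merging Masks

Partition the rows into $N$ groups and the columns into $N$ groups, of arbitrary and possibly zero sizes. This cuts a matrix into *tiles* indexed by $[N]^2$. If many low-rank tiles share one low-rank term, unwanted cross terms appear. We place the mask where those cross terms fall.

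**Definition 3.1.** A *merging scheme* on $[N]^2$ is a set $\Gamma\subseteq[N]^2$ together with a partition of $[N]^2\setminus\Gamma$ into classes. We require that $(i,j')\in\Gamma$ whenever $(i,j)$ and $(i',j')$ are distinct members of one class.

**Lemma 3.2.** *Suppose a merging scheme has $T$ classes and every tile of $M$ has rank at most $b$. Then $M\in\mathcal P(G,bT)$, where $G$ is the union of the tiles in $\Gamma$.*

The classes are induced matchings in the complement of $\Gamma$. The next lemma is a bipartite form of a theorem of Alon, Moitra and Sudakov [5]. We include a proof along their lines.

**Lemma 3.3.** *For every $\delta>0$ there are $\varepsilon,C>0$ such that, for each $N\ge2$, some merging scheme on $[N]^2$ has $|\Gamma|\le CN^{2-\varepsilon}$ and at most $CN^{1+\delta}$ classes.*

### 3.2 Higher-Order Flat Butterfly

**Definition 3.4.** For a power of two $b'<n$, the *flat block butterfly mask of order $d$*, written $G_{b',d}$, consists of the $b'\times b'$ blocks whose row and column block indices differ in at most $d$ bits.

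Order one is the Pixelfly mask with maximum stride. Order $d$ supports the degree-$d$ truncation of the residual product in [8]. We will use this support with different coefficients, which removes the need for factors close to the identity.

## 4 Theoretical Analysis

We state the results here and give the proofs in the Appendix.

### 4.1 Expressiveness of a Fixed Mask + Low-rank

**Theorem 4.1 (Square-root law).** *For every $\delta>0$ there are $\varepsilon,C>0$ such that the following hold for all $n$ and $b$.*

*(a) There is a $b$-aligned mask $G$ with $|G|\le Cn^2(b/n)^\varepsilon$ such that every block butterfly with block size $b$ lies in*
$$\mathcal P\big(G,\ C\sqrt{nb}\,(n/b)^\delta\big).$$

*(b) For $1\le K\le(n/b)^2$, there is a $b$-aligned mask $G$ with $|G|\le Cn^2K^{-\varepsilon}\log^2n$ such that every matrix with at most $K$ nonzero $b\times b$ blocks lies in*
$$\mathcal P\big(G,\ CbK^{1/2+\delta}\log^2n\big).$$

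Part (b) makes no assumption on the locations of the nonzeros. In particular, for every $\delta>0$, one polynomially sparse mask serves all permutation matrices at rank $O(n^{1/2+\delta})$.

### 4.2 Optimality of the Square Root

**Theorem 4.2.**

*(a) Almost every block butterfly $B$ with block size $b$ has the following property. For every mask $G$ and every integer $1\le r\le n/4$, if $B\in\mathcal P(G,r)$ then*
$$|G|\ge\min\Big\{\frac{n^2}{4},\ \frac{bn^3}{128r^2}\Big\}.$$
*In particular, $|G|\ge n^2/4$ when $1\le r\le\sqrt{nb}/6$.*

*(b) Let $1\le K\le(n/b)^2$. If $\mathcal P(G,r)$ contains every matrix with at most $K$ nonzero blocks and $r\le b\lfloor\sqrt K\rfloor/4$, then $|G|\ge n^2/2$.*

For $b=\Theta(n^\beta)$ with $0\le\beta<1$, polynomially sparse masks therefore become possible at rank exponent exactly $(1+\beta)/2$. This exponent is the same for fixed block-aligned masks and for unstructured masks chosen after seeing the target.

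The hard instances in part (b) concentrate their nonzeros in a dense submatrix. The next theorem shows that the threshold persists with one nonzero per row, on average, and under weak approximation.

**Theorem 4.3.** *For every $\alpha\in(0,1]$ there is $c>0$ with the following property. Let $G$ be a mask, let $1\le r\le cn$, and let $P$ be a uniformly random permutation matrix. If*
$$\mathbb E\inf_{M\in\mathcal P(G,r)}\|P-M\|_F^2\le(1-\alpha)n,$$
*then $|G|\,(n+r^2)\ge cn^3$.*

The proof bounds the dimension of a space of products of minors. However large a minor of $S+L$ is, its degree in $L$ is at most $r$.

### 4.3 Expressiveness of Higher-Order Flat Butterfly + Low-rank

**Theorem 4.4.** *Let $b'=2^ab<n$ with $a\ge1$ an integer, and put $g=\lceil\log_2(n/b')/a\rceil$. Let $M$ be a product of $f$ matrices, each a block butterfly with block size $b$ or the transpose of one. For every integer $w\ge1$,*
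$$M\in\mathcal P\big(G_{b',\,2fgw},\ 4fg\,n\,e^{-w^2/(2a)}\big).$$

**Corollary 4.5.**

*(a) For all $f$ and $\varepsilon>0$ there is $\delta>0$ such that, for large $n$, one $b$-aligned mask with at most $bn^{1+\varepsilon}$ entries represents all these products at rank $n^{1-\delta}$.*

*(b) Let $r(d)$ be the least $r$ for which $\mathcal P(G_{b',d},r)$ contains all ordinary butterflies. If $n/b'\to\infty$ and $d=o(\sqrt{\log(n/b')})$, then $r(d)\ge(1/2-o(1))n$. If $b'=2^{\lfloor\beta m\rfloor}$ with $\beta\in(0,1)$ fixed, then*
$$r(d)=n\exp\big(-\Theta_\beta(d^2/m)\big)\qquad\text{for }C_\beta\sqrt m\le d\le c_\beta m.$$

*(c) The least number of parameters of a class $\mathcal P(G,r)$ containing all ordinary butterflies is $\Omega(n^{5/3})$ and $O(n^{1.99})$.*

## 5 Related Work

**Butterfly Matrices.** Learnable butterflies and their products were developed in [9, 10], and the block and flat variants in [8]. The low rank of butterfly tiles is the classical complementary low-rank property [16]. It also underlies Monarch matrices [11], to which Lemmas 3.2 and 3.3 apply directly.

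**Matrix Rigidity.** Valiant [21] introduced the problem of lowering the rank of a matrix by changing few entries. Alman and Williams [2] showed that the Walsh–Hadamard matrix is not rigid. Later work covered Fourier and Toeplitz matrices [12] and Kronecker products [1, 15], and Ye [22] recently obtained depth–size tradeoffs for such transforms. Our Lemma D.1 uses the interpolation idea of [2]. We apply it only to permutations of index bits, so the butterfly weights can be arbitrary.

Goldreich and Tal [13] proved an $\Omega(n^3/(r^2\log n))$ rigidity bound for random Toeplitz matrices over $\mathbb F_2$. Theorem 4.2(a) follows their strategy of passing to a submatrix that has few changes but retains many parameters. Our matrices are generic. For explicit matrices, see Alman's recent constant-fraction bound at rank of order $\log^2n$ over $\mathbb F_3$ [3].

Measuring the span of products of entries goes back to Shoup and Smolensky [20], and Lokam [17] applied it to rigidity. Theorem 4.3 uses products of minors instead and adds an analytic argument that tolerates error.

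**Fixed Masks and Induced Matchings.** Pudlák, Rödl and Sgall [18] studied fixed patterns for families of permutations in connection with circuits and communication. Random masks do not obey the square-root law, since a random graph of density $n^{-\varepsilon}$ has linear minrank [4, 14].

Decompositions into induced matchings were used for shared channels in [5, 6], and for coded caching by Shanmugam, Tulino and Dimakis [19]. Lemma 3.2 is a matrix counterpart of the delivery step in [19]. To our knowledge, the resulting thresholds for butterflies and for arbitrary sparse matrices are new.

## 6 Conclusion

A fixed, polynomially sparse mask plus a low-rank term can represent butterflies and sparse matrices exactly once the rank passes the square root of their parameter count by a small power. Below the square root it cannot.

Two questions remain open. We have not determined the best total parameter exponent for butterflies, which lies in $[5/3,1.99]$. We also do not know the rank threshold for products of two or more butterflies, although Corollary 4.5 puts its exponent below one for any fixed number of ordinary butterflies.

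## A Analysis of Merging Masks

### A.1 Merging Schemes

*Proof of Lemma 3.2.* Write tile $(i,j)$, extended by zeros, as $U_{ij}V_{ij}^\top$. Here $U_{ij},V_{ij}\in\mathbb R^{n\times b}$ are supported on row group $i$ and column group $j$ respectively. Put
$$L=\sum_{\text{classes }E}\Big(\sum_{(i,j)\in E}U_{ij}\Big)\Big(\sum_{(i,j)\in E}V_{ij}\Big)^{\!\top}.$$
This has rank at most $bT$. The terms $U_{ij}V_{ij}^\top$ reproduce the tiles outside $\Gamma$. A cross term $U_{ij}V_{i'j'}^\top$ is supported on tile $(i,j')\in\Gamma$. Hence $M-L$ is supported on $G$. ∎

*Proof of Lemma 3.3.* Let $q=\lceil14^{1/\delta}\rceil$ and $h=\lceil\log_qN\rceil$. We construct a scheme on pairs from $[q]^h$ and then restrict it to $N$ points.

Let $\mu$ be the mean of $\|x-y\|^2$ over uniform $x,y\in[q]^h$, and set
$$\Gamma=\{(x,y):\ |\,\|x-y\|^2-\mu\,|>h\}.$$
Hoeffding's inequality gives $|\Gamma|\le2q^{2h}e^{-2h/q^4}\le2q^2N^{2-\varepsilon}$, with $\varepsilon=2/(q^4\ln q)$.

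The number of $u\in\mathbb Z^h$ with $\|u\|^2\le2h$ is at most $e^h(\sum_{z\in\mathbb Z}e^{-z^2/2})^h\le7^h$. We can therefore color $[q]^h$ greedily with $7^h$ colors so that distinct points of one color have squared distance greater than $2h$. Classify each $(x,y)\notin\Gamma$ by $x+y$ and the color of $x$. There are at most $(14q)^h\le14qN^{1+\delta}$ classes.

If $(x,y)$ and $(x',y')$ are distinct members of a class, then $x\ne x'$. Using $x+y=x'+y'$,
$$\|x-y\|^2+\|x'-y'\|^2-2\|x-y'\|^2=2\|x-x'\|^2>4h.$$
If $(x,y')$ were outside $\Gamma$, the left side would be at most $4h$. So $(x,y')\in\Gamma$. ∎

### A.2 Block Butterflies

*Proof of Theorem 4.1(a).* Let $I$ be the first $\lfloor t/2\rfloor$ block-index bits and $J$ the remaining ones. Put $N_1=2^{|I|}$ and $N_2=2^{|J|}$, so that $N_1N_2=n/b$ and $N_1\le N_2\le2N_1$. Write
$$B=B''B',\qquad B'=F_{|I|}\cdots F_1,\qquad B''=F_t\cdots F_{|I|+1}.\tag{1}$$
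Then $B'$ preserves the bits in $J$, and $B''$ preserves those in $I$.

Group rows $y$ by $y_I$ and columns $x$ by $x_J$. On tile $(i,j)$, the sum $B_{yx}=\sum_zB''_{yz}B'_{zx}$ involves only the $b$ indices $z$ with $(z_I,z_J)=(i,j)$. So each tile has rank at most $b$. Each tile is also $b$-aligned and has $nb$ entries.

Apply Lemmas 3.2 and 3.3 with $N=N_2$, for which $n/b\le N^2\le2n/b$. The mask has at most $CN^{2-\varepsilon}nb\le2Cn^2(b/n)^{\varepsilon/2}$ entries. The rank is at most $CbN^{1+\delta}=O_\delta(\sqrt{nb}\,(n/b)^{\delta/2})$. Renaming constants finishes the proof. ∎

### A.3 Arbitrary Sparse Matrices

*Proof of Theorem 4.1(b).* We construct $O(\log^2n)$ fixed tilings and show that, after removing a few rows and columns, each nonzero block can be given a tile of its own.

**The tilings.** Let $\Delta=\lceil\sqrt K\rceil$, $N=16\Delta$ and $\tau=m+5$. Choose independent uniform maps $h_1,\dots,h_\tau$ from block rows to $[N]$, and $h'_1,\dots,h'_\tau$ from block columns to $[N]$. For a set $X$ of block rows, define its set of *buckets* by
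$$\Lambda(X)=\{(e,h_e(i)):e\in[\tau],\ i\in X\}.$$
Define $\Lambda'$ for block columns in the same way. We want
$$|\Lambda(X)|\ge2|X|\quad\text{and}\quad|\Lambda'(X)|\ge2|X|\qquad\text{whenever }|X|\le2\Delta.\tag{2}$$

Fix $X$ of size $1\le x\le2\Delta$ and expose its $\tau x$ buckets in order. Each repeats an earlier one with conditional probability at most $1/8$. Failure requires at least $(\tau-2)x$ repeats, so it has probability at most
$$2^{\tau x}8^{-(\tau-2)x}=(64\cdot4^{-\tau})^x.$$
There are at most $n^x$ such sets. Thus each half of (2) fails with probability at most $\sum_{x\ge1}16^{-x}=1/15$.

Each pair $(h_e,h'_{e'})$ defines a tiling. Take $\Gamma$ from Lemma 3.3, and let $G$ be the union of the $\Gamma$-tiles of all $\tau^2$ tilings. Then $\mathbb E|G|\le C\tau^2n^2N^{-\varepsilon}$. By Markov's inequality, we can fix maps for which (2) holds and $|G|\le2C\tau^2n^2N^{-\varepsilon}$.

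**Assigning blocks to tiles.** Given a target, move every block row and block column with more than $\Delta$ nonzero blocks into the low-rank term. This costs rank at most $2b\Delta$. Let $E$ be the set of remaining nonzero blocks.

A tile of one of our tilings is a pair consisting of a row bucket and a column bucket. Block $(i,j)$ belongs to the tiles in $\Lambda(\{i\})\times\Lambda'(\{j\})$. We verify Hall's condition for assigning distinct tiles to the blocks of $E$.

Fix $E'\subseteq E$, and let $E'_i$ be its set of columns in row $i$. For a column bucket $v$, put $X_v=\{i:v\in\Lambda'(E'_i)\}$, and let $H=\{v:|X_v|\ge\Delta\}$. By (2), the number of tiles that meet $E'$ is
$$\sum_v|\Lambda(X_v)|\ \ge\ \Delta|H|+\sum_{v\notin H}|X_v|\ =\ \Delta|H|+\sum_i|\Lambda'(E'_i)\setminus H|.\tag{3}$$
If $|H|\ge\Delta$, this is at least $K\ge|E'|$.

Otherwise, choose an inclusion-maximal set $Y$ of block columns with $|Y|\le2\Delta$ and $|\Lambda'(Y)\setminus H|\le|Y|$. The empty set qualifies, so $Y$ exists. By (2), $2|Y|\le|Y|+|H|$, and hence $|Y|\le|H|<\Delta$.

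Let $X$ be a nonempty set of at most $\Delta$ columns, disjoint from $Y$. Maximality gives $|\Lambda'(X\cup Y)\setminus H|>|X|+|Y|$, so $|\Lambda'(X)\setminus H|\ge|X|$. Apply this to each set $E'_i\setminus Y$. Every column contains at most $\Delta$ blocks of $E'$, so (3) is at least
$$\Delta|H|+|E'|-\Delta|Y|\ge|E'|.$$
Hall's theorem now gives the assignment.

**Merging.** The assignment writes the remaining matrix as a sum of $\tau^2$ matrices, one for each tiling, each with at most one nonzero block per tile. Apply Lemma 3.2 to each of them. All the sparse parts are supported on $G$, and the total rank is at most $2b\Delta+C\tau^2bN^{1+\delta}$. Since $N=\Theta(\sqrt K)$, both bounds follow. ∎

## B Lower Bounds for Exact Representation

*Proof of Theorem 4.2(b).* Choose $\lfloor\sqrt K\rfloor$ block rows and equally many block columns at random. Some choice gives a $\rho\times\rho$ submatrix, with $\rho=b\lfloor\sqrt K\rfloor$, that contains at most $|G|\rho^2/n^2$ mask entries. Every matrix supported on it must be represented. Counting dimensions gives $\rho^2\le|G|\rho^2/n^2+2\rho r$. Since $r\le\rho/4$, we get $|G|\ge n^2/2$. ∎

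*Proof of Theorem 4.2(a).* There are finitely many pairs $(G,r)$. It therefore suffices to prove the bound for a pair such that $B(\theta)\in\mathcal P(G,r)$ on a set of parameters $\theta$ of positive measure. We use the factorization (1) and its row and column groups.

**Restricting.** Let $\kappa$ be the largest power of two not exceeding $\min\{N_1,n/(4r)\}$. Keep a random fraction $1/\kappa$ of the block rows in each row group, and of the block columns in each column group. Fix a choice that retains $s'\le|G|/\kappa^2$ mask entries. The submatrix has side $\rho=n/\kappa\ge4r$.

We will show that $s'\ge nb/2$. This suffices, because either $\kappa^2=N_1^2\ge n/(2b)$ or $\kappa>n/(8r)$.

**Differentiating.** Let $\mathcal L_\theta$ be the space of restrictions of $B''XB'$ to the submatrix, where $X$ ranges over block-diagonal matrices with $b\times b$ blocks. Multiplying $F_{|I|+1}$ on the right by such an $X$ preserves its allowed support. Hence every element of $\mathcal L_\theta$ is a directional derivative of the restricted butterfly.

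A semialgebraic set of positive measure has nonempty interior. By semialgebraic choice and $C^1$ cell decomposition [7], on some open set of parameters the restricted butterfly equals $S(\theta)+U(\theta)V(\theta)^\top$. Here $S,U,V$ are $C^1$, $S$ is supported on the mask, and $U,V\in\mathbb R^{\rho\times r}$. Every $Z\in\mathcal L_\theta$ then has the form
$$Z=\dot S+\dot UV^\top+U\dot V^\top.$$
Choose subspaces $P,Q\subseteq\mathbb C^\rho$ of codimension $r$ that annihilate the columns of $U$ and $V$ respectively. The last two terms vanish on $P\times Q$. We have obtained the following property of $\theta$.

> $(*)$ For some $P,Q$ of codimension $r$, the bilinear forms $(p,q)\mapsto p^\top Zq$ on $P\times Q$, with $Z\in\mathcal L_\theta$, span a space of dimension at most $s'$.

The dimension bound is a Zariski-closed condition on $(\theta,P,Q)$. Grassmannians are projective, so the set of complex $\theta$ satisfying $(*)$ is Zariski closed. It contains a real open set, and therefore contains every $\theta$.

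**Specializing.** Let each $F_i$ act as $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$ on bit $\ell+i$ and as the identity on the other bits. Then
$$\mathcal L_\theta=\bigoplus_{i,j}\mathcal U_{ij}\otimes\mathcal V_{ij}.$$
The space $\mathcal U_{ij}$ lies in row group $i$ and equals $\chi_j\otimes\mathbb C^b$, where $\chi_j$ is the character $y_J\mapsto(-1)^{\langle y_J,j\rangle}$ restricted to the retained blocks. The space $\mathcal V_{ij}$ is defined symmetrically in column group $j$.

By orthogonality of characters, the average over $j$ of the orthogonal projection onto $\mathcal U_{ij}$ is $bN_1/\rho$ times the identity on the retained part of row group $i$.

Order the groups. Let $P_i$ be the projection onto row group $i$ of the vectors of $P$ that vanish on all earlier groups. Define $Q_j$ likewise. Then $\sum_i\dim P_i=\sum_j\dim Q_j=\rho-r$.

Let $a_{ij}$ be the rank of the pairing between $P_i$ and $\mathcal U_{ij}$, and let $c_{ij}$ be the rank of the pairing between $Q_j$ and $\mathcal V_{ij}$. The space $\mathcal U_{ij}$ is closed under conjugation, so $a_{ij}$ is at least the trace of the product of the orthogonal projections onto $P_i$ and $\mathcal U_{ij}$. The average of $a_{ij}$ over all $(i,j)$ is therefore at least $b(\rho-r)/\rho\ge3b/4$. The same holds for $c_{ij}$. Since $(b-a_{ij})(b-c_{ij})\ge0$,
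$$\sum_{i,j}a_{ij}c_{ij}\ \ge\ b\sum_{i,j}(a_{ij}+c_{ij}-b)\ \ge\ \frac nb\cdot\frac{b^2}{2}=\frac{nb}{2}.$$

Choose $\mathcal U'_{ij}\subseteq\mathcal U_{ij}$ of dimension $a_{ij}$ that injects into the dual of $P_i$, and choose $\mathcal V'_{ij}$ similarly. Take any nonzero $Z\in\bigoplus\mathcal U'_{ij}\otimes\mathcal V'_{ij}$. Let $(i,j)$ be maximal in the product order among its nonzero components.

If $p\in P$ vanishes before group $i$ and $q\in Q$ vanishes before group $j$, then $p^\top Zq=p_i^\top Z_{ij}q_j$. This is nonzero for some such $p$ and $q$. So the forms in $(*)$ span a space of dimension at least $\sum a_{ij}c_{ij}$, and $s'\ge nb/2$. ∎

## C Lower Bound for Approximating Permutations

Write $\mathcal P=\mathcal P(G,r)$ and $s=|G|$. Logarithms in this section are natural.

Let $T$ be a uniform permutation matrix with independent uniform signs on its nonzeros, and put
$$\gamma(T)=\sup\{\langle M,T\rangle:M\in\mathcal P,\ \|M\|_F=1\}.$$
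The class $\mathcal P$ is closed under scalar multiplication, so $\inf_{M\in\mathcal P}\|T-M\|_F^2=n-\gamma(T)^2$. It is also closed under changing the signs of rows. The hypothesis of Theorem 4.3 is thus equivalent to $\mathbb E\gamma(T)^2\ge\alpha n$.

A *matching* is a set $A=\{(i_1,j_1),\dots,(i_u,j_u)\}$ of positions in distinct rows and distinct columns. Let $M\langle A\rangle=(M_{i_aj_{a'}})_{a,a'\le u}$. Fix an integer $k\ge1$. Color the elements of $A$ independently and uniformly with $k$ colors, obtaining classes $A_1,\dots,A_k$, and define
$$\psi_A(M)=\mathbb E\prod_{e=1}^k\det M\langle A_e\rangle=\sum_{\sigma\in S_u}\operatorname{sgn}(\sigma)\,k^{\operatorname{cyc}(\sigma)-u}\prod_aM_{i_aj_{\sigma(a)}}.$$
Here $\operatorname{cyc}$ counts cycles, and empty determinants equal one.

Let $\psi^{(u)}(M)=(\psi_A(M))_{|A|=u}$, and let $V_u$ be the span of these vectors over $M\in\mathcal P$. The next three lemmas show that $V_u$ is small, that the vectors are short, and that they detect correlation with $T$.

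**Lemma C.1.** *If $r^2/n^2\le x\le1/2$, then $\sum_ux^u\dim V_u\le e^{2sx}(en\sqrt x/r)^{2kr}$.*

*Proof.* The dimension of $V_u$ equals the dimension of the span of the functions $(S,L)\mapsto\psi_A(S+L)$ with $|A|=u$.

A minor of $S+L$ is a signed sum of products of a minor of $L$ and the complementary minor of $S$. Minors of $L$ of size greater than $r$ vanish. Hence $\psi_A(S+L)$ is a linear combination of terms of total degree $u$, each a product of $k$ minors of $L$ of size at most $r$ and a monomial in the $s$ entries of $S$. The generating function that counts such terms by degree is
$$(1-x)^{-s}\Big(\sum_{j\le r}\binom nj^2x^j\Big)^k.$$
Put $y=n\sqrt x\ge r$. The inner sum is at most $(\sum_{j\le r}y^j/j!)^2\le(ey/r)^{2r}$, and $(1-x)^{-s}\le e^{2sx}$. ∎

**Lemma C.2.** *If $\|M\|_F=1$, then $\|\psi^{(u)}(M)\|^2\le k^{-2u}\binom{k^2+u-1}{u}$.*

*Proof.* Fix rows $i_1<\dots<i_u$ and columns $j_1<\dots<j_u$. Put $m_\sigma=\operatorname{sgn}(\sigma)\prod_aM_{i_aj_{\sigma(a)}}$. The matchings on these rows and columns are $A_\pi=\{(i_a,j_{\pi(a)})\}_a$ for $\pi\in S_u$, and
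$$\psi_{A_\pi}(M)=\pm k^{-u}\sum_\sigma k^{\operatorname{cyc}(\pi^{-1}\sigma)}m_\sigma.$$

Let $Y$ be a $k\times k$ matrix of independent standard complex Gaussians. For $v,w\in[k]^u$, the minor of $M\otimes Y$ on rows $(i_a,v_a)_a$ and columns $(j_a,w_a)_a$ is
$$D_{v,w}=\sum_\sigma m_\sigma\prod_aY_{v_aw_{\sigma(a)}}.$$
Wick's formula, followed by the substitution $\omega=\pi^{-1}\sigma$, gives
$$\sum_{v,w}\mathbb E|D_{v,w}|^2=\sum_{\sigma,\tau,\omega\in S_u}m_\sigma m_\tau\,k^{\operatorname{cyc}(\omega)+\operatorname{cyc}(\tau\omega\sigma^{-1})}=k^{2u}\sum_\pi\psi_{A_\pi}(M)^2.$$

Now sum over the row and column sets. Each $u\times u$ minor of $M\otimes Y$ occurs at most once. For any matrix $X$, the squared moduli of its $u\times u$ minors sum to the $u$-th elementary symmetric function of its squared singular values, which is at most $\|X\|_F^{2u}/u!$. Therefore
$$k^{2u}\|\psi^{(u)}(M)\|^2\le\frac{\mathbb E\|Y\|_F^{2u}}{u!}=\binom{k^2+u-1}{u}.\qquad∎$$

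Write $T_A=\prod_{a\in A}T_a$, and define $\Phi(\lambda)=\sum_A\lambda^{|A|}T_A\psi_A(M)$, where the sum is over all matchings.

**Lemma C.3.** *Suppose $\|M\|_F=1$ and $\langle M,T\rangle\ge0$. For each $\mu>0$, some complex $\lambda$ with $|\lambda|=\mu$ satisfies $\log|\Phi(\lambda)|\ge\mu\langle M,T\rangle/2-\mu^2$.*

*Proof.* Color the support of $T$ at random, with classes $\Omega_1,\dots,\Omega_k$. Put $X_e=\operatorname{diag}(T_a)_{a\in\Omega_e}M\langle\Omega_e\rangle$. Expanding in principal minors gives
$$\Phi(\lambda)=\mathbb E\prod_e\det(I+\lambda X_e).$$
For every coloring, $\sum_e\operatorname{tr}X_e=\langle M,T\rangle$ and $\sum_e\|X_e\|_F^2\le1$.

Applying $z\le e^{z-1}$ to the eigenvalues of $(I+X)^*(I+X)$ gives
$$|\det(I+X)|\le\exp\big(\operatorname{Re}\operatorname{tr}X+\|X\|_F^2/2\big).$$
So $h(\lambda)=\log|\Phi(\lambda)|-\langle M,T\rangle\operatorname{Re}\lambda$ is at most $\mu^2/2$ on the circle $|\lambda|=\mu$.

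The function $h$ is subharmonic and $h(0)=0$, so its mean on that circle is nonnegative. The arc $\operatorname{Re}\lambda\ge\mu/2$ is one third of the circle. Hence $h\ge-\mu^2$ at some point of the arc, which proves the claim. ∎

*Proof of Theorem 4.3.* Choose $\eta\in(0,1/2]$ with $4\eta\log(e/\eta)\le\alpha/64$. Increasing the rank preserves the hypothesis, so we work with rank $R=\max\{r,\lceil\sqrt n\rceil\}$. Set
$$p=\frac en,\qquad x=\frac{R^2}{\eta^2n^2},\qquad k=\Big\lceil\frac{\eta n}{R}\Big\rceil,\qquad\mu=\frac{\sqrt{\alpha n}}{8}.$$
Then $x\ge p$ and $\mu^2p\le1/2\le xk^2/2$. The assumption $1\le r\le cn$ gives $n\ge1/c$ and $R\le2\sqrt c\,n$. For small $c$ we therefore also have $x\le1/2$, $kR\le2\eta n$ and $\alpha n\ge64$.

Let $T^{(u)}=(T_A)_{|A|=u}$, and let $\Pi_u$ be the orthogonal projection onto $V_u$. Because of the random signs, the coordinates of $T^{(u)}$ are orthogonal random variables. Each has second moment $(n-u)!/n!\le p^u$. Hence $\mathbb E\|\Pi_uT^{(u)}\|^2\le p^u\dim V_u$.

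Define $Z=\sum_u(x/p)^u\|\Pi_uT^{(u)}\|^2$. The term $u=0$ gives $Z\ge1$, and Lemma C.1 gives
$$\log\mathbb EZ\le2sx+4\eta n\log(e/\eta)\le2sx+\alpha n/64.\tag{4}$$

For $M\in\mathcal P$ of unit norm, we have $\Phi(\lambda)=\sum_u\lambda^u\langle\psi^{(u)}(M),\Pi_uT^{(u)}\rangle$. By Cauchy–Schwarz and Lemma C.2, whenever $|\lambda|=\mu$,
$$|\Phi(\lambda)|^2\le Z\Big(1-\frac{\mu^2p}{xk^2}\Big)^{-k^2}\le Ze^{2\mu^2}.$$
This bound is uniform in $M$. Together with Lemma C.3, it gives $\gamma(T)\le4\mu+(\log Z)/\mu$.

The function $\log^2(ez)$ is concave for $z\ge1$. Minkowski's and Jensen's inequalities therefore give
$$\sqrt{\alpha n}\le4\mu+\frac{\log(e\,\mathbb EZ)}{\mu},$$
that is, $1+\log\mathbb EZ\ge\alpha n/16$. Comparing with (4) yields $2sx\ge\alpha n/32$, so $sR^2\ge\alpha\eta^2n^3/64$. Since $R^2\le4(n+r^2)$, the theorem follows. ∎

## D Analysis of Higher-Order Flat Butterfly

Call bits $\ell+1,\dots,\ell+a$ *spare*, and call the last $t'=m-\ell-a$ bits *outer*. The outer bits index the blocks of size $b'$. Say that a matrix has *order $d$* if it is supported on $G_{b',d}$. Orders add under multiplication.

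**Lemma D.1.** *Let $\Sigma$ be the permutation matrix that exchanges $a'\le a$ outer bits with $a'$ spare bits. For every integer $w\ge1$, it differs from a matrix of order $w$ by a matrix of rank at most $2ne^{-w^2/(2a)}$.*

*Proof.* Write $\Sigma=\tau_1\cdots\tau_{a'}$, where the $\tau_i$ exchange disjoint pairs of bits. On its own four-dimensional tensor factor, $\tau_i$ has eigenvalues $1,1,1,-1$.

It follows that $W=\sum_i(I-\tau_i)/2$ is diagonalizable with eigenvalue distribution $\operatorname{Bin}(a',1/4)$, and that $\Sigma=(-1)^W$. The matrix $W$ has order one.

Choose a polynomial $\varphi$ of degree at most $w$ that equals $(-1)^z$ at all integers $z$ with $|z-a'/4|\le w/2$. Then $\varphi(W)$ has order $w$. The rank of $\Sigma-\varphi(W)$ is at most the number of eigenvalues of $W$ outside this interval. By Hoeffding's inequality, that number is at most $2ne^{-w^2/(2a)}$. ∎

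*Proof of Theorem 4.4.* Split the outer bits into $g$ consecutive groups of size at most $a$. Grouping the factors accordingly writes a block butterfly as $C_g\cdots C_1C_0$. Here $C_0$ has order zero, and $C_j$ changes only the first $\ell$ bits and group $j$.

Let $\Sigma_j$ exchange group $j$ with spare bits. Then $D_j=\Sigma_jC_j\Sigma_j$ changes no outer bit, and $C_j=\Sigma_jD_j\Sigma_j$. Transposing gives a factorization of the same form. Thus $M$ is a product of matrices of order zero and $2fg$ bit exchanges.

Replace each exchange by the order-$w$ matrix from Lemma D.1. The resulting product has order $2fgw$. Each replacement changes the product by a matrix of rank at most $2ne^{-w^2/(2a)}$, and summing these ranks proves the theorem. ∎

*Proof of Corollary 4.5.*

(a) Take $a=\lfloor\varepsilon m/2\rfloor$. If $2^ab\ge n$, the full mask is small enough. Otherwise $g=O_\varepsilon(1)$. Take $w=\lfloor\zeta m\rfloor$, with $\zeta=\zeta(f,\varepsilon)>0$ so small that $\sum_{i\le2fgw}\binom mi\le n^{\varepsilon/2}$. The mask in Theorem 4.4 then has at most $bn^{1+\varepsilon}$ entries, and the rank is $n^{1-\Omega_{f,\varepsilon}(1)}$.

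(b) The permutation that flips all $t'=\log_2(n/b')$ outer bits is a butterfly. Consider the columns whose outer bits have Hamming weight less than $(t'-d)/2$, and the rows whose outer bits have weight greater than $(t'+d)/2$. This submatrix avoids $G_{b',d}$ and is itself a permutation matrix. Hence
$$r(d)\ge n\Pr\big[\operatorname{Bin}(t',1/2)<(t'-d)/2\big].$$
By standard binomial estimates, the probability is $1/2-o(1)$ when $d=o(\sqrt{t'})$, and it is $\exp(-O(d^2/t'))$ when $\sqrt{t'}\le d\le t'/8$.

For the upper bound, apply Theorem 4.4 with $b=f=1$, $a=\lfloor\beta m\rfloor$ and $w=\lfloor d/(2g)\rfloor$. Here $g=O_\beta(1)$, and the prefactor $4g$ is absorbed once $d\ge C_\beta\sqrt m$.

(c) By Theorem 4.2(a), either $r\ge n^{2/3}$ or $|G|=\Omega(n^{5/3})$. This gives the lower bound.

For the upper bound, take $b=f=1$, $a=\lceil m/2\rceil$ and $w=\lfloor t'/5\rfloor$, so that $g=1$. The binary entropy of $2/5$ is less than $0.971$, so the mask has at most $n\,2^{a+0.971t'}=O(n^{1.986})$ entries. The rank is $O(ne^{-m/100})=O(n^{0.986})$. ∎
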